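# Multilevel Variance-Reduced Newton Method for Exact Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a multilevel Newton method that maintains an approximate empirical risk minimizer under deletions and insertions. After every request, its whole state is distributed exactly as after retraining. For $n$ strongly convex Lipschitz losses with Lipschitz Hessians, and a target excess empirical risk $\epsilon\in[n^{-3},n^{-1}]$, a request costs $O((n\epsilon)^{-1/2})$ second-order oracle calls in expectation. With derivatives of order $p$, the cost is $O((n\epsilon)^{-1/p})$. We prove matching lower bounds in polynomial dimension for all randomized algorithms, even those that unlearn only approximately. For second-order methods, the bounds also match in the regularity constants of the loss. In particular, tracking the minimizer to within the influence of one record costs $\Theta(\sqrt n)$ calls per request with Hessians, and $\Omega(n)$ calls with gradients or Hessian-vector products.

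## 1 Introduction

Consider empirical risk minimization over a dataset that changes with time:

$$\min_{x\in\mathcal X}F_S(x)=\frac1{|S|}\sum_{f\in S}f(x).\tag{1.1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $S$ holds about $n$ labelled records, each identified with its strongly convex loss. *Exact unlearning* requires that, after a deletion, the learner's state has the distribution it would have had without the deleted record (Cao and Yang, 2015; Ginart et al., 2019). Retraining achieves this at the price of at least one pass over the data.

A widely studied shortcut is a Newton step from the old minimizer (Guo et al., 2020; Sekhari et al., 2021). This step is not exact, because the point at which the losses were expanded depends on the deleted record. The remaining trace is masked with noise. The guarantee is then approximate, and the error grows with the dimension and the number of deletions. General exact methods (Ullah et al., 2021; Ullah and Arora, 2023) use gradients only, and their guarantees give no saving over retraining at excess empirical risk $1/n$ or below. This leaves the following question:

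*How many evaluations of Hessians, or of higher derivatives, does it take to unlearn a record exactly while keeping a high-accuracy solution of (1.1)?*

We answer it with the following contributions.

- We give an exact unlearning algorithm, **ML Newton**, that makes $O((n\epsilon)^{-1/p})$ calls to a $p$-th order oracle per request, for every $p\ge2$ and for streams of any length. At the statistical accuracy $\epsilon=1/n$ this is a constant. No Lipschitz constant of the gradient is needed.

- We prove that this rate is optimal in high dimension, for exact and approximate unlearning alike. The case $p=1$ of the lower bound shows that gradient methods need the square of the second-order cost, up to the cost of a full pass.

- For $p=2$ we determine the dependence on all regularity constants. With $\tau$ the scale-free Lipschitz constant of the Hessian, the optimal cost for large $n$ is
$$\Theta\Big(\min\Big\{\frac{\tau}{\sqrt{n\epsilon}},\ \Big(\frac{\tau}{n\epsilon}\Big)^{2/3}\Big\}\Big),$$
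as long as this is at most $n$.

**Notation.** Norms are Euclidean for vectors and operator norms for matrices and derivatives. We write $T_yf$ for the Taylor polynomial of degree $p$ of $f$ at $y$. For a list $B$ of records, $\operatorname{avg}_B$ is the average over $f\in B$, and $F_B=\operatorname{avg}_Bf$. We set $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$, and $\ell(s)$ is the least integer $j\ge0$ with $4^j\ge s$. The symbols $O(\cdot)$ and $\lesssim$ hide constants that depend only on $p$ and, where it appears, on $q$.

## 2 Related Work

The closest work concerns exact unlearning of convex models. Ullah et al. (2021) introduced total variation stability and coupling for this purpose. For smooth convex losses, retraining on a fraction $\alpha$ of the requests gives them excess empirical risk $O(\min\{(\alpha n)^{-1/2},(\sqrt d/(\alpha n))^{4/5}\})$. Our rule of recomputing only when a sampled record changes is the one they use for subsampled gradient descent. Ullah and Arora (2023) obtained excess population risk $\widetilde O(n^{-1/2}+\sqrt d/(\alpha n))$ with $\widetilde O(\alpha n)$ gradients per deletion.

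A second line of work studies approximate unlearning. Besides the Newton methods above, it includes gradient descent with output noise (Neel et al., 2021) and analyses of long request sequences (Kuang and Xia, 2026; Shang et al., 2026). Regehr et al. (2026) study the optimal statistical error. Van Waerebeke et al. (2025) prove computational lower bounds for first-order methods started at the old minimizer. We know of no earlier lower bound for unlearning with Hessians and unrestricted memory.

Our estimator belongs to the literature on variance reduction. Zhou, Xu and Gu (2018) introduced a Hessian-corrected semi-stochastic gradient and a semi-stochastic Hessian for cubic regularization, and these are the two-level, second-order case of our model. Taylor control variates also appear in Gower et al. (2018). Telescoping over levels is the device of multilevel Monte Carlo (Giles, 2008). For a fixed dataset, Tsedenov and Kovalev (2026) and Zhang et al. (2026) determined the second-order complexity of convex finite sums up to logarithms. The latter use a second-order self-bounding inequality, and we claim no novelty for our inequality (A.6) of that kind.

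Our lower bound uses a Gaussian form of fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the conditioning argument familiar from matrix-vector query bounds (Braverman et al., 2020). Table 1 compares the guarantees.

Table 1: Unlearning at excess empirical risk $n^{-3}\le\epsilon\le c/n$, with fixed regularity constants. Lower bounds are for large $d$.

| Method | Oracle order | Exact | Calls per request |
|---|---|---|---|
| Newton step with noise (Sekhari et al., 2021) | 2 | no | $O(1)$, with squared error $\widetilde O(dk^4/n^4)$ after $k$ deletions |
| Stable SGD (Ullah et al., 2021) | 1 | yes | no saving over retraining |
| Any gradient method (Theorem 5.2) | 1 | either | $\Omega(\min\{n,(n\epsilon)^{-1}\})$ |
| ML Newton (this paper) | 2 | yes | $\Theta((n\epsilon)^{-1/2})$ |
| ML Newton (this paper) | $p\ge3$ | yes | $\Theta((n\epsilon)^{-1/p})$ |

## 3 The Proposed Algorithm

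We describe the method in units where the losses are $1$-strongly convex and $1$-Lipschitz on $\mathcal X$, with $\tau$-Lipschitz $p$-th derivatives. Define

$$\overline m=\Big(\frac{\tau^2}{n\epsilon}\Big)^{1/p},\qquad \underline m=\min\Big\{\overline m,\Big(\frac{\tau}{n\epsilon}\Big)^{2/(p+1)}\Big\},\qquad m=\begin{cases}\underline m,&p=2,\\ \overline m,&p\ge3.\end{cases}\tag{3.1}$$

All randomness is kept in *slots*. Each slot holds an independent uniform record of the current dataset, and a *batch* is a list of slots. The algorithm keeps snapshots $y_0,y_1,\dots,y_K$. Snapshot $y_j$ depends on $O(4^j)$ slots and lies at distance about $2^{-j}$ from the minimizer.

The basic operation is $\mathrm{Step}(I,J,N)$. It creates its own batches $B_I,\dots,B_J$, of sizes $N_j=\lceil N2^{-5(j-I)/2}\rceil$, and forms the polynomial

$$M=\operatorname{avg}_{B_I}T_{y_I}f+\sum_{j=I+1}^{J}\operatorname{avg}_{B_j}\big(T_{y_j}f-T_{y_{j-1}}f\big).\tag{3.2}$$

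Let $\mathcal B=\{x\in\mathcal X:\|x-y_J\|\le n^{-1/6}\}$. If $\nabla^2M\succeq\frac12\mathbf I$ on $\mathcal B$, the operation returns the minimizer of $M$ over $\mathcal B$. Otherwise it returns $y_J$.

**Algorithm 1** Multilevel Newton (**ML Newton**): training

1. Set $K_0=\ell(\overline m^{1/2}n^{2/5})$ and $K=\ell(\overline m\,n^{1/2})$.
2. For $j=0,\dots,K_0$, create a batch $A_j$ of $4^j$ slots. Starting from a fixed point of $\mathcal X$, obtain $y_j$ by $\lceil48\tau(j+1)\rceil$ iterations of
$$x\leftarrow\operatorname*{argmin}_{x'\in\mathcal X}\ T_xF_{A_j}(x')+\tau\|x'-x\|^2.\tag{3.3}$$
3. For $k=K_0+1,\dots,K$, set $y_k=\mathrm{Step}(\ell(\tau),K_0,4^k)$.
4. Output $x_{\rm out}=\mathrm{Step}(\ell(m),K,n)$, with the first batch $B_{\ell(m)}$ replaced by the whole dataset $S$.

**Algorithm 2** ML Newton: serving a request

1. To delete a record, refill each slot that holds it with an independent uniform remaining record. To insert a record into $S$, put it into each slot independently with probability $1/(|S|+1)$.
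2. Call a snapshot *stale* if it depends on a slot that changed.
3. Recompute the stale snapshots in order, and then $x_{\rm out}$. Reuse every stored oracle answer whose record and query point are unchanged. Erase everything that Algorithm 1 would not have stored with the new slots.

The batch sizes balance two effects. From one level to the next, a snapshot becomes four times as likely to be stale. The variance of the correction in (3.2), however, drops by a factor of at least eight. Shrinking the batches by $2^{5/2}$, which lies between these two factors, makes both the update cost and the error geometric sums.

## 4 Main Theory

We work under one assumption. For $p=2$ it is the usual setting of Newton-step unlearning.

**Assumption 4.1.** Every loss $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, has a $\rho$-Lipschitz $p$-th derivative, and satisfies $\|\nabla f\|\le G$ on $\mathcal X$. We set $\tau=\rho G^{p-1}/\mu^p$ and assume $\tau\ge1$.

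A stream of insertions and deletions produces datasets $S_0,S_1,\dots$ with sizes in $[n/2,2n]$. As in Ullah and Arora (2023), the stream does not depend on the algorithm's random choices. After $t$ requests, the algorithm outputs $x_t\in\mathcal X$.

**Definition 4.2** (Oracle of order $p$)**.** One call takes a record $f$ and a point $x\in\mathbb R^d$, and returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. Only these calls are charged.

**Definition 4.3** (Exactness and accuracy)**.** An algorithm is *exact* if, for every stream and every $t$, its state has the same distribution as after training on $S_t$. It is *$\epsilon$-accurate* if, for every stream and every $t$,
$$\mathbb E\,F_{S_t}(x_t)-\min_{\mathcal X}F_{S_t}\le\epsilon G^2/\mu.$$

Our first result is proved in Appendix A.

**Theorem 4.4.** For each $p\ge2$ there is a constant $C_p$ with the following property. Suppose that Assumption 4.1 holds, $\epsilon\le1/n$, $m\le n$, and
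$$n\ge\max\{C_p,(\tau\log_2(2d))^7\}.$$
Then ML Newton, run with $\epsilon/C_p$ in place of $\epsilon$, is exact and $\epsilon$-accurate. Training takes $O(n+m\sqrt n)$ oracle calls, and each request takes $O(m)$ calls in expectation.

**Remark 4.5.** The dimension enters only through the logarithm in the condition on $n$. We have not optimized that condition or the constants.

**Corollary 4.6.** Let $p=2$, let $G,\mu,\rho$ be fixed, and let $x_t^*$ minimize $F_{S_t}$. Under the condition on $n$ above, exact unlearning is possible with

- $O(1)$ calls per request and $\mathbb E\|x_t-x_t^*\|^2=O(1/n)$;
- $O(\sqrt n)$ calls per request and $\mathbb E\|x_t-x_t^*\|^2=O(1/n^2)$.

In both cases training takes $O(n)$ calls.

This follows from Theorem 4.4 and strong convexity, with $\epsilon=1/n$ and $\epsilon=1/n^2$.

**Remark 4.7.** If $n\epsilon\to0$, however slowly, then $\sqrt n(x_t-x_t^*)\to0$ in $L^2$. An arbitrarily slowly growing number of calls per request therefore preserves the limiting distribution of the empirical risk minimizer. In particular, the output is asymptotically efficient whenever that minimizer is.

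## 5 Lower Bound for Exact and Approximate Unlearning

The lower bound needs much less than exactness. It constrains only the published model, and the algorithm may remember and query deleted records.

**Condition 5.1** (Weak forgetting)**.** There is a randomized map $\mathcal A$ on datasets such that, for every stream, every $t$ and every measurable set $E$,
$$\mathbb P(x_t\in E)\le n\,\mathbb P(\mathcal A(S_t)\in E)+1/10.$$

Exact algorithms satisfy this condition. So do algorithms whose outputs are $(\varepsilon_0,\delta_0)$-indistinguishable from retraining, for $\varepsilon_0\le\ln n$ and $\delta_0\le1/10$.

**Theorem 5.2.** For each $p\ge1$ there are constants $c_p,C_p>0$ with the following property. Let $n\ge C_p$, $\epsilon\le c_p/n$ and $\tau\ge1$, with $\tau\ge2$ if $p=1$. There are $d\le n^{C_p}$ and $\mathcal X\subset\mathbb R^d$ such that every randomized $\epsilon$-accurate algorithm satisfying Condition 5.1 makes at least
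$$c_p\,n\min\{n,\underline m\}$$
expected calls of order $p$, training included, on some dataset of $n$ records satisfying Assumption 4.1 and some sequence of $\lfloor n/2\rfloor$ deletions. For $p=1$ the losses are quadratic.

The proof is in Appendix B.

**Remark 5.3.** When insertions are allowed, free initial training does not help. Start with $n$ copies of $\frac\mu2\|x\|^2$, replace them one at a time by the hard records, and then run the deletions. All calls to the hard records now occur during at most $5n/2$ requests, so the cost per request is $\Omega(\min\{n,\underline m\})$.

**Remark 5.4.** Quadratics have Lipschitz derivatives of every order, and their Hessian-vector products are differences of two gradients. So the case $p=1$, $\tau=2$ applies to every class in Theorem 4.4. On each of them, methods that use gradients and Hessian-vector products need $\Omega(\min\{n,(n\epsilon)^{-1}\})$ calls per request.

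Comparing $m$ with $\underline m$ in (3.1) gives the optimal complexity.

**Corollary 5.5.** Let $p\ge2$, $1\le\tau\le n^{1/8}$, $\epsilon\le c_p/n$ and $m\le n$, with $n$ large and $d$ as in Theorem 5.2. The optimal amortized number of calls per request is $\Theta(m)$ if $p=2$, if $\tau=O(1)$, or if $n\epsilon\le\tau^{-2/(p-1)}$. In the remaining case, the two bounds differ by a factor $O(\tau^{2/(p(p+1))})$.

## 6 Conclusions

We determined the higher-order oracle complexity of unlearning for strongly convex empirical risk minimization in high dimension. Hessians reduce the cost of a request polynomially, and relaxing exactness to Condition 5.1 gives no further gain. Our results do not cover requests that react to published models. The optimal cost in low dimension also remains open, as does the last factor of $\tau$ in Corollary 5.5 for $p\ge3$.

## A Proof of Theorem 4.4

### A.1 Preliminaries

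Replacing $f(x)$ by $\mu G^{-2}f(Gx/\mu)$ gives $G=\mu=1$ and $\rho=\tau$. Then $\mathcal X$ has diameter at most $2$, and each loss varies by at most $2$ on it. We prove the cost bounds and an error bound $O(\epsilon)$ whenever $\overline m\le n^2$. Dividing $\epsilon$ by a constant then gives the theorem.

The definitions and $\tau\le n^{1/7}$ imply $K=O(\log n)$, $\epsilon\ge n^{-2p-1}$, and

$$\overline m\le\tau^{1/3}m,\qquad \overline m\le\max\{m,\tau^2\},\qquad \tau4^{-K_0}\le2\cdot2^{-K},\qquad \tau2^{-pK}\le\sqrt\epsilon.\tag{A.1}$$

By Taylor's theorem,

$$\|\nabla^k(T_yf-f)(x)\|\le\frac{\tau\|x-y\|^{p+1-k}}{(p+1-k)!},\qquad 0\le k\le p.\tag{A.2}$$

For $y\in\mathcal X$, the Hessian of $T_yf-f$ is therefore bounded by $2\tau$ on $\mathcal X$. It is also $2\tau$-Lipschitz there, by Assumption 4.1 if $p=2$ and by (A.2) if $p\ge3$.

Suppose $\Phi$ is $\lambda$-strongly convex on a convex set, and $y$ and $y'$ minimize $\Phi$ and a differentiable $\Psi$, respectively, over that set. The two optimality conditions give

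$$\lambda\|y-y'\|^2\le\langle\nabla\Phi(y')-\nabla\Phi(y),y'-y\rangle\le\|\nabla\Phi(y')-\nabla\Psi(y')\|\,\|y-y'\|.\tag{A.3}$$

We use two concentration inequalities. Let $\bar X$ be the average of $N$ independent centered terms of norm at most $\sigma$.

- For vectors, $\mathbb P(\|\bar X\|\ge s)\le2e^{-Ns^2/(2\sigma^2)}$ (Pinelis, 1994). Hence
$$\|\bar X\|_{L^q}\lesssim\sigma/\sqrt N.\tag{A.4}$$
- For symmetric $d\times d$ matrices (Tropp, 2012, Theorem 1.3),
$$\mathbb P(\|\bar X\|\ge s)\le2d\,e^{-Ns^2/(8\sigma^2)}.\tag{A.5}$$

Fix a dataset $S$, and let $x^*$ minimize $F=F_S$ over $\mathcal X$. Define
$$\Delta_jf=T_{y_j}f-f,\qquad e_j(f)=\nabla\Delta_jf(x^*),\qquad s_j^2=\mathbb E\operatorname{avg}_S\|e_j(f)\|^2.$$
By (A.2), $\|e_j(f)\|\le\tau\|y_j-x^*\|^p$.

### A.2 The snapshots

**Lemma A.1.** For $j\le K_0$ and every $q\ge1$, we have $\|y_j-x^*\|_{L^q}\lesssim2^{-j}$. If $p=2$, then also $s_j^2\lesssim\tau8^{-j}+(\tau8^{-j})^2$.

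*Proof.* Write $A=A_j$, and let $\hat y$ minimize $F_A$ over $\mathcal X$. On $\mathcal X$, the objective in (3.3) is strongly convex and lies between $F_A(x')$ and $F_A(x')+2\tau\|x'-x\|^2$. Evaluating it at $x+(\hat y-x)/(8\tau)$ shows that each iteration multiplies $F_A(x)-F_A(\hat y)$ by at most $1-1/(16\tau)$. The initial gap is at most $2$, so $\|y_j-\hat y\|\le4^{-j}$.

Let $\xi=\nabla F_A(x^*)-\nabla F(x^*)$. Then $\|\hat y-x^*\|\le\|\xi\|$ by (A.3), and $\|\xi\|_{L^q}\lesssim2^{-j}$ by (A.4). This proves the first claim.

Now let $p=2$, and put $e(f,y)=\nabla f(y)+\nabla^2f(y)(x^*-y)-\nabla f(x^*)$. For a fixed $h$, the function
$$\beta(y)=f(y+h)-f(y)-\langle\nabla f(y),h\rangle$$
is nonnegative on $\mathbb R^d$. Its gradient is the difference of $\nabla f(y+h)-\nabla f(y)$ and $\nabla^2f(y)h$, each of which is $\tau\|h\|$-Lipschitz in $y$. A nonnegative function with an $L$-Lipschitz gradient satisfies $\|\nabla\beta\|^2\le2L\beta$. Taking $h=x^*-y$ and using convexity, we get

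$$\|e(f,y)\|^2\le4\tau\|x^*-y\|\,\langle\nabla f(x^*)-\nabla f(y),x^*-y\rangle.\tag{A.6}$$

Average this over $f\in A$ at $y=\hat y$, and apply (A.3):
$$\mathbb E\operatorname{avg}_A\|e(f,\hat y)\|^2\le4\tau\,\mathbb E\|\xi\|^3\lesssim\tau8^{-j}.$$

We pass from $A$ to $S$ by the stability argument of Bousquet and Elisseeff (2002). Replace the first slot of $A$ by an independent uniform record $f'$, and let $\hat y'$ be the new minimizer. By exchangeability, $\mathbb E\|e(f',\hat y')\|^2\lesssim\tau8^{-j}$. By (A.3), $\|\hat y-\hat y'\|\le2\cdot4^{-j}$, so $\|y_j-\hat y'\|\le3\cdot4^{-j}$. The Hessian is $\tau$-Lipschitz, so
$$\|e(f',y_j)-e(f',\hat y')\|\le\tau\|y_j-\hat y'\|\Big(\tfrac12\|y_j-\hat y'\|+\|\hat y'-x^*\|\Big).$$
The right side has $L^2$ norm $O(\tau8^{-j})$. Since $s_j=\|e(f',y_j)\|_{L^2}$, the second claim follows. ∎

To analyze $\mathrm{Step}(I,J,N)$, rewrite (3.2) as $M=F_{B_I}+W$, where
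$$W=\sum_{j=I}^{J-1}\big(\operatorname{avg}_{B_j}-\operatorname{avg}_{B_{j+1}}\big)\Delta_jf+\operatorname{avg}_{B_J}\Delta_Jf.$$
The gradient error $\zeta=\nabla M(x^*)-\nabla F(x^*)$ is then

$$\zeta=\big(\operatorname{avg}_{B_I}-\operatorname{avg}_S\big)\nabla f(x^*)+\sum_{j=I}^{J-1}\big(\operatorname{avg}_{B_j}-\operatorname{avg}_{B_{j+1}}\big)e_j+\operatorname{avg}_{B_J}e_J.\tag{A.7}$$

The batches are independent of the snapshots used in the step. Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$.

**Lemma A.2.** Suppose $J\le K$, $4^J\ge n^{2/5}$ and $N\ge n^{2/5}$. Suppose also that $\|y_j-x^*\|_{L^q}\lesssim2^{-j}$ for all $q$ and all $I\le j\le J$. Outside a negligible event, the output $\hat x$ of $\mathrm{Step}(I,J,N)$ satisfies $\|\hat x-x^*\|\le\frac43\|\zeta\|$. If $B_I=S$, it also satisfies $F(\hat x)-F(x^*)\le2\|\zeta\|^2$.

*Proof.* By Markov's inequality, outside a negligible event, $\|y_j-x^*\|\le n^{1/(100p)}2^{-j}$ for all $I\le j\le J$. Condition on such snapshots. Then $x^*\in\mathcal B$, and (A.2) gives
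$$\|\nabla^2\Delta_jf(y_J)\|\lesssim\tau n^{1/100}2^{-j},\qquad \nabla^2\Delta_Jf(y_J)=0.$$
The batch sizes satisfy
$$N_j\ge N_{j+1}\ge\max\{1,N2^{-5(j+1)/2}\}\ge N^{4/5}4^{-(j+1)}.$$
In each term of the sum defining $W$, the two averages have the same mean. Applying (A.5) to each of them shows that, outside a negligible event,
$$\|\nabla^2W(y_J)\|\lesssim\tau\sqrt{\log_2(2d)}\;n^{1/100}N^{-2/5}\log^2n\le n^{1/7+1/100-4/25}\log^2n=o(1).$$
The Hessian of $W$ is $O(\tau\log n)$-Lipschitz on $\mathcal X$, and $\mathcal B$ has radius $n^{-1/6}$. Hence $\|\nabla^2W\|\le1/4$ on $\mathcal B$ for large $n$, and $\nabla^2M\succeq\frac34\mathbf I$ there. The first claim now follows from (A.3).

If $B_I=S$, then $M=F+W$ and $\nabla W(x^*)=\zeta$. Since $M(\hat x)\le M(x^*)$,
$$F(\hat x)-F(x^*)\le W(x^*)-W(\hat x)\le\|\zeta\|\|\hat x-x^*\|+\tfrac18\|\hat x-x^*\|^2\le2\|\zeta\|^2.\qquad∎$$

**Lemma A.3.** For $K_0<k\le K$ and every $q\ge1$, we have $\|y_k-x^*\|_{L^q}\lesssim2^{-k}$.

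*Proof.* Here $I=\ell(\tau)$, $J=K_0$ and $N=4^k$, so Lemma A.1 supplies the hypothesis of Lemma A.2. Apply (A.4) to (A.7) conditionally on the snapshots, and then use Lemma A.1 with exponent $pq$. Since $2^{-pj}\le4^{-j}$,
$$\|\zeta\|_{L^q}\lesssim2^{-k}+\sum_{j=I}^{K_0-1}\frac{\tau4^{-j}}{\sqrt{N_{j+1}}}+\tau4^{-K_0}.$$
We have $\tau4^{-j}\le4^{-(j-I)}$ and $N_{j+1}^{-1/2}\lesssim2^{-k}2^{5(j-I)/4}$, so the sum is $O(2^{-k})$. So is the last term, by (A.1). On the negligible event the error is at most $2$. This contributes $O(2^{-k})$, because $2^K\le n^2$. ∎

### A.3 Completing the proof

**Exactness.** After line 1 of Algorithm 2, the slots are independent and uniform on the new dataset. The rest of the state is a deterministic function of the dataset and the slots. Exactness follows by induction on the requests, so it suffices to check accuracy for Algorithm 1.

**Accuracy.** The final step has $I=\ell(m)$, $J=K$, $N=n$ and $B_I=S$. We claim that

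$$s_j^2\lesssim n\epsilon\,8^{-(j-I)},\qquad I\le j\le K.\tag{A.8}$$

Lemmas A.1 and A.3 give $s_j^2\lesssim\tau^24^{-pj}$. If $m=\overline m$, this is at most $n\epsilon\,4^{-p(j-I)}$, which proves (A.8).

Otherwise $p=2$ and $m=(\tau/(n\epsilon))^{2/3}$, so $\tau8^{-j}\le n\epsilon\,8^{-(j-I)}\le1$. It remains to show $s_j^2\lesssim\tau8^{-j}$. For $j\le K_0$ this is Lemma A.1. For $j>K_0$ we have $\tau2^{-j}\le1$, and so $\tau^216^{-j}\le\tau8^{-j}$.

The first term of (A.7) vanishes. By (A.8) and (A.1),
$$\|\zeta\|_{L^2}\lesssim\sum_{j=I}^{K-1}\frac{s_j}{\sqrt{N_{j+1}}}+\tau2^{-pK}\lesssim\sqrt\epsilon\sum_{j\ge I}2^{-(j-I)/4}+\sqrt\epsilon\lesssim\sqrt\epsilon.$$
Lemma A.2 and $\epsilon\ge n^{-2p-1}$ now give $\mathbb EF(x_{\rm out})-F(x^*)\lesssim\epsilon$.

**Cost of a request.** Each slot changes with probability at most $2/n$. Snapshot $y_j$ depends on $O(4^j)$ slots, so it is stale with probability $O(4^j/n)$. The expected cost of recomputing line 2 of Algorithm 1 is therefore of order
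$$\sum_{j\le K_0}\frac{4^j}n\cdot4^j\tau(j+1)\lesssim\tau\overline m\,n^{-1/5}\log n\lesssim m,$$
where we used $\tau\overline m\le\tau^{4/3}m\le n^{4/21}m$.

In $\mathrm{Step}(I,J,N)$, a stale $y_j$ requires $O(N_j)$ new calls. A changed slot requires $O(1)$ calls, as does the change to $S$ in the final step. The expected cost of the step is thus of order
$$\sum_{j=I}^J\frac{4^jN_j}n\lesssim\frac{4^IN+4^J}n.$$
For the final step this is $O(m+\overline m/\sqrt n)=O(m)$. For all the steps in line 3 together, it is $O(\tau4^K/n)=O(\tau\overline m/\sqrt n)=O(m)$.

**Cost of training.** Training makes $O(n+4^K+\tau4^{K_0}\log n)$ calls. The last term is $O(n^{3/4}\overline m^{1/2})$, so the total is $O(n+\overline m\sqrt n)$. By (A.1) this is $O(n+m\sqrt n)$. ∎

## B Proof of Theorem 5.2

Each record will hide a random polynomial of degree $p$, which must be evaluated near the mean of the data. Any useful evaluation carries a trace of many other records. Deleting one of those records forces a new query.

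### B.1 The hard instance

By rescaling, take $\mu=1$ and $G=8$. Then $\rho=8^{1-p}\tau$, and the allowed error is $64\epsilon$. We choose a large constant $C_2$, then a much larger $C_1$, then a small $c_p$, and finally take $n$ large. All these choices depend only on $p$. Constants hidden in $O(\cdot)$ do not depend on $C_1$ or $C_2$. Set
$$r^2=\frac{C_1}{\min\{n,\underline m\}},\qquad \sigma=\frac{C_2n\epsilon}{r^2},\qquad \kappa=\max\{\sigma,\sqrt\sigma\},\qquad a=\min\{1,\kappa^{-1/2}\}.$$
The definition of $\underline m$ gives $n\epsilon\le\min\{\tau^2r^{2p},\tau r^{p+1}\}/C_1$. Together with $n\epsilon\le c_p$, this yields

$$r\le1,\qquad \kappa^2a^2=\sigma,\qquad \kappa a^2\le1,\qquad \kappa\le r^{-2}\le n/C_1,\qquad \kappa\le\sqrt{C_2/C_1}\;\tau r^{p-1}.\tag{B.1}$$

Let $\eta=n^{-7p}$, $h=n^{14p+5}$ and $h'=h^pn^{14p+4}$. Give $\mathcal T=(\mathbb R^h)^{\otimes p}$ its Euclidean norm. The variable is $x=(u,v_1,\dots,v_n)$, with $u\in\mathbb R^h$ and $v_i\in\mathbb R^{h'}$. The domain is $\mathcal X=r\mathcal X_0$, where
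$$\mathcal X_0=\Big\{x:\ \|u\|\le2,\ \max_i\|v_i\|\le a,\ \sum_i\|v_i\|^2\le1\Big\}.$$

Draw $\theta,\xi_1,\dots,\xi_n\sim\mathcal N(0,\mathbf I_h/h)$ and matrices $R_i:\mathcal T\to\mathbb R^{h'}$ with $\mathcal N(0,1/h')$ entries, all independently. Put $b_i=r\theta+\xi_i$ and $\Xi=[\xi_1,\dots,\xi_n]$. Let $\mathcal V$ be the event that $\|\Xi\|\le2$, that $\|\theta\|^p\in[0.9,1.1]$, and that all singular values of all $R_i$ lie in $[0.9,1.1]$.

The singular values of a standard Gaussian $k\times l$ matrix with $k\ge l$ lie within $\sqrt l+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal V)=1-o(1)$.

Let $\nu=0$ if $p=1$, and $\nu=1/400$ otherwise. For a small constant $\gamma>0$ depending only on $p$, define
$$\phi_i^0(u,v)=a^2\|u\|^2+\|v\|^2(1+\nu\|u\|^2)-\gamma a\langle v,R_iu^{\otimes p}\rangle.$$
If $p=1$, let $\phi_i=\phi_i^0$. Otherwise, for $z=(u,v)$, let
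$$\phi_i(z)=\chi(\|z\|^2)\phi_i^0(z)+C_0\,\psi(\|z\|^2).$$
Here $\chi$ is a fixed smooth function equal to $1$ on $[0,16]$ and to $0$ on $[25,\infty)$. The fixed function $\psi$ is smooth, convex and nondecreasing, vanishes on $[0,9]$, and has slope $1$ on $[16,\infty)$. The constant $C_0$ depends only on $p$. The losses are
$$f_i(x)=\tfrac12\|x\|^2-\langle b_i,u\rangle+\kappa r^2\phi_i(u/r,v_i/r).$$

**Lemma B.1.** For suitable $\gamma$ and $C_0$, the losses satisfy Assumption 4.1 on the event $\mathcal V$.

*Proof.* Let $\|z\|\le5$, and take second derivatives in a direction $(\dot u,\dot v)$. The first two terms of $\phi_i^0$ contribute at least
$$2\|\dot v\|^2+(2a^2+2\nu\|v\|^2)\|\dot u\|^2-40\nu\|v\|\|\dot u\|\|\dot v\|\ \ge\ \|\dot v\|^2+(2a^2+\nu\|v\|^2)\|\dot u\|^2.$$
The last term contributes at most $O(\gamma a)\big(\|\dot u\|\|\dot v\|+(p-1)\|v\|\|\dot u\|^2\big)$ in absolute value. By the AM–GM inequality, $\phi_i^0$ is convex on this ball for small $\gamma$, uniformly in $a\le1$. For $p=1$ it is a quadratic, and so is convex everywhere.

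For $p\ge2$, the function $\phi_i$ is a sum of convex functions on $\|z\|\le4$. On $\|z\|\ge4$, its second summand has Hessian $2C_0\mathbf I$. This dominates the bounded Hessian of the first summand when $C_0$ is large. Hence $f_i$ is $1$-strongly convex.

Moreover, $\|\nabla^{p+1}\phi_i\|=O(1)$ everywhere. So $\nabla^pf_i$ has Lipschitz constant $O(\kappa r^{1-p})$, plus $1$ if $p=1$. By (B.1) this is at most $\rho$. Finally, $\|\nabla\phi_i\|=O(a)$ when $\|u\|\le2$ and $\|v\|\le a$. On $\mathcal X$ we therefore have
$$\|\nabla f_i\|\le3+4+O(\kappa ra)=7+O(\sqrt{C_2n\epsilon})\le8.\qquad∎$$

### B.2 Properties of the outputs

Delete records in a uniformly random order. We identify $S_t$ with the set of indices that remain after $t$ deletions, and write $n_t=n-t$.

If the algorithm makes more than $n^2$ expected calls on some admissible input, the theorem holds. Otherwise, stop it after $100n^2$ calls, and let it output $0$ whenever it has been stopped or is undefined. On admissible inputs this changes the run with probability at most $1/100$.

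For $w\in\mathcal T$ and $z\in\mathbb R^h$, write $w[z]=\langle w,z^{\otimes p}\rangle$. Contract $w$ with $z$ in each of its $p$ modes, and let $|z|_w$ be the largest Euclidean norm obtained. This is a seminorm in $z$, bounded by $\|w\|\|z\|$. Telescoping gives

$$|w[z]-w[z']|\le p\max\{\|z\|,\|z'\|\}^{p-1}\,|z-z'|_w.\tag{B.2}$$

For fixed $w$ and $z\sim\mathcal N(0,s^2\mathbf I)$, we have

$$\mathbb E|z|_w^2\le ps^2\|w\|^2.\tag{B.3}$$

Let $U_{i,t}\subseteq\mathbb R^h$ be the span of the $u$-parts of all queries to $f_i$ made before $x_t$ is output. Let $v_i$ be the $i$-th block of $x_t/r$. Set $w_{i,t}=R_i^\top v_i/\|v_i\|$, or $w_{i,t}=0$ if $v_i=0$. Finally, put $\omega=\theta-r\sum_{k=1}^n\xi_k$.

Call $i\in S_t$ *good at time $t$* if $\mathcal V$ holds and $w=w_{i,t}$ satisfies:

- **(a)** $w[\theta]\ge1/2$;
- **(b)** $|w[z]|\le\eta\|z\|^p$ for all $z\perp U_{i,t}$;
- **(c)** $|\omega|_w\le\eta$, and $|\xi_k|_w\le\eta$ for all $k\notin S_t$.

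**Lemma B.2.** For each $t\le n/2$, the expected number of good indices is at least $n/4$.

*Proof.* We treat the three properties in turn.

*Property (a).* Assume $\mathcal V$, and let $r\cdot(u^*,v_1^*,\dots,v_n^*)$ minimize $F_{S_t}$ over $\mathcal X$. On $\mathcal X_0$ we have $\phi_i=\phi_i^0$. With $u^*$ fixed, minimize the resulting quadratic in the blocks $v_i$ without constraints. This gives $0$ for $i\notin S_t$ and, for $i\in S_t$,
$$\lambda R_i(u^*)^{\otimes p},\qquad \lambda=\frac{\gamma\kappa a}{n_t+2\kappa(1+\nu\|u^*\|^2)}\in\Big[\frac{\gamma\kappa a}{2n},\frac{2\gamma\kappa a}n\Big].$$
By (B.1), these blocks have norms $O(a/C_1)$, and their squared norms sum to $O(1/C_1)$. They are feasible, so they equal the $v_i^*$.

The gradient of $x\mapsto F_{S_t}(rx)/r^2$ with respect to $u$ at this point is $\alpha u^*-\theta-e$, where
$$\alpha=1+2\kappa a^2+\frac{2\nu\kappa}{n_t}\sum_i\|v_i^*\|^2\in[1,4],\qquad \|e\|\le\frac{\|\Xi\|}{r\sqrt{n_t}}+O(\kappa a\lambda)=O(C_1^{-1/2}).$$
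Since $\|\theta+e\|<2$ and $\alpha\ge1$, the constraint $\|u\|\le2$ is inactive, and $\alpha u^*=\theta+e$. Put $\lambda'=\lambda\alpha^{-p}$. For large $C_1$ we obtain $\|v_i^*/\lambda'-R_i\theta^{\otimes p}\|\le1/16$ for all $i\in S_t$.

For the unstopped algorithm, accuracy and strong convexity give $\mathbb E\sum_i\|v_i-v_i^*\|^2\le128\epsilon/r^2$, conditionally on the instance and the deletions. The expected number of indices with $\|v_i-v_i^*\|>\lambda'/16$ is therefore
$$O\Big(\frac{\epsilon n^2}{r^2\kappa^2a^2}\Big)=O(n/C_2)\le n/20.$$
For every other $i\in S_t$, the vector $v_i/\lambda'$ is within $1/8$ of $R_i\theta^{\otimes p}$, whose norm is at least $0.81$. Hence $w_{i,t}[\theta]\ge0.81-2/8>1/2$.

*Property (b).* The Taylor polynomial of degree $p$ of $\langle v,R_iu^{\otimes p}\rangle$ at $(u,v)$, written in the increment $(\dot u,\dot v)$, is
$$\langle R_i^\top v,(u+\dot u)^{\otimes p}\rangle+\big\langle\dot v,R_i\big((u+\dot u)^{\otimes p}-\dot u^{\otimes p}\big)\big\rangle.$$
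Let $U$ and $V$ be the spans of the $u$-parts and the $v_i$-parts of the queries to $f_i$ so far. Put $\mathcal Z=(U^\perp)^{\otimes p}$. For $u\in U$, the tensor $(u+\dot u)^{\otimes p}-\dot u^{\otimes p}$ is orthogonal to $\mathcal Z$. By the product rule, all answers about $f_i$ are thus determined by $b_i$, $P_VR_i$ and $R_iP_{\mathcal Z^\perp}$, where $P$ denotes orthogonal projection.

Reveal these quantities after each query. They are adaptively chosen linear measurements of a Gaussian matrix. Conditionally on the history, the unmeasured block $P_{V^\perp}R_iP_{\mathcal Z}$ therefore still has independent $\mathcal N(0,1/h')$ entries in orthonormal bases.

Treat the output block $v_i$ as one more query that enlarges $V$ only. Whenever a new orthonormal vector $o$ is added to $V$, the conditional mean of $\|P_{\mathcal Z}R_i^\top o\|^2$ is at most $h^p/h'$. The space $\mathcal Z$ only shrinks afterwards. For the final spaces $V_i$ and $\mathcal Z_i=(U_{i,t}^\perp)^{\otimes p}$, this gives
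$$\mathbb E\sum_i\|P_{\mathcal Z_i}R_i^\top P_{V_i}\|_F^2\le(100n^2+n)h^p/h'=o(\eta^2).$$
With probability $1-o(1)$, then, $\|P_{\mathcal Z_i}w_{i,t}\|\le\eta$ for all $i$. This implies (b).

*Property (c).* The Gaussian vector $\omega$ is uncorrelated with every $b_k$. It is therefore independent of the losses and of all $w_{i,t}$. Its coordinates have variance at most $(1+n)/h$. On $\mathcal V$ we have $\|w_{i,t}\|\le2$. By (B.3) and Markov's inequality, the probability that $\mathcal V$ holds and the first part of (c) fails for some $i$ is $O(n^2/(h\eta^2))=O(n^{-3})$.

For the second part, first replace $x_t$ by $\mathcal A(S_t)$, taken to be $0$ if the retained records are inadmissible. The resulting tensors $w_{i,t}$, $i\in S_t$, are independent of the deleted $\xi_k$. The same estimate bounds the failure probability by $O(n^{-3})$. Now apply Condition 5.1, conditionally on $\theta$, $\Xi$, the $R_i$ and the deletion order. For the unstopped algorithm, the probability that $\mathcal V$ holds and the second part of (c) fails is at most $1/10+O(n^{-2})$.

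Altogether, the expected number of good indices is at least
$$n_t\Big(1-\frac1{10}-\frac1{100}-o(1)\Big)-\frac n{20}\ge\frac n4.\qquad∎$$

The next lemma turns the tensor $w_{i,t}$ into a vector close to the span of the queries. Let $c_0=1/(p4^{p+1})$.

**Lemma B.3.** If $i$ is good at time $t$, there is a unit vector $g_{i,t}\in\mathbb R^n$, determined by $\Xi$, $U_{i,t}$ and $S_t$, such that:

1. it is supported on $S_t$;
2. it lies within $n^{-4}$ of the subspace $\Xi^\top U_{i,t}$;
3. at least $c_0^2/(4r^2)$ of its coordinates have absolute value at least $n^{-3/2}$.

*Proof.* Write $w=w_{i,t}$ and $\mathcal U=\Xi^\top U_{i,t}$, and let $\Pi$ be the coordinate projection onto $S_t$. Let $c$ minimize
$$\|\Pi(r\mathbf 1-c)\|^2+n^{-10}\|c\|^2\quad\text{over }c\in\mathcal U^\perp,$$
and put $g=\Pi(r\mathbf 1-c)$. Comparison with the zero vector gives $\|g\|\le\sqrt n$ and $\|c\|\le n^{5.5}$. The optimality condition is $g-n^{-10}c\in\mathcal U$. It implies $\langle g,c\rangle\ge0$, and so

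$$\operatorname{dist}(g,\mathcal U)\le n^{-4.5},\qquad r\sum_kg_k=\|g\|^2+\langle g,c\rangle\ge\|g\|^2.\tag{B.4}$$

We claim that $\|g\|\ge c_0$. The vector $\Xi c$ is orthogonal to $U_{i,t}$, and
$$(\theta-\Xi g)-\Xi c=\omega+\sum_{k\notin S_t}(r-c_k)\xi_k.$$
By (c), the right side has $|\cdot|_w$-seminorm at most $2n^6\eta$. Both $\theta-\Xi g$ and $\Xi c$ have norm at most $n^6$. So (b) and (B.2) give
$$|w[\theta-\Xi g]|\le(1+2p)n^{6p}\eta\le1/4.$$
If $\|g\|\le1$, then (a) and (B.2) give
$$1/4\le|w[\theta]-w[\theta-\Xi g]|\le p4^{p-1}\|w\|\|\Xi\|\|g\|\le p4^p\|g\|.$$
This proves the claim.

Set $g_{i,t}=g/\|g\|$. Property 1 is immediate, and property 2 follows from (B.4). Also by (B.4), the coordinates of $g_{i,t}$ sum to at least $c_0/r$. Those of absolute value below $n^{-3/2}$ contribute at most $n^{-1/2}\le c_0/(2r)$. The Cauchy–Schwarz inequality applied to the others gives property 3. ∎

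### B.3 Counting the queries

For $0\le t<\lfloor n/2\rfloor$, call $(i,t)$ a *hit* if $i$ is good at time $t$ and the next deleted index $k$ satisfies $|g_{i,t}(k)|\ge n^{-3/2}$. Given the instance and the run so far, that index is uniform on $S_t$. By Lemmas B.2 and B.3,

$$\mathbb E[\text{number of hits}]\ge\Big\lfloor\frac n2\Big\rfloor\cdot\frac n4\cdot\frac{c_0^2}{4r^2n}\ge\frac{c_0^2\,n}{48r^2}.\tag{B.5}$$

Fix $i$, and let $q_i$ be the total number of queries to $f_i$. Suppose $i$ has hits at times $t_1<\dots<t_H$, followed by the deletions of $k_1,\dots,k_H$. We show that $q_i\ge H/2$.

Form the $H\times H$ matrix $\Gamma$ with entries $\Gamma_{l,l'}=g_{i,t_l}(k_{l'})$. By property 1 it is triangular, so $|\det\Gamma|\ge n^{-3H/2}$. Its rows have norm at most one, so $\|\Gamma\|\le\sqrt n$. The spaces $U_{i,t}$ are nested and have dimension at most $q_i$. By property 2, $\Gamma$ is therefore within $n^{-4}\sqrt n$ of a matrix of rank at most $q_i$.

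If $q_i<H$, multiplying the singular values of $\Gamma$ gives
$$n^{-3H/2}\le n^{H/2}\,n^{-4(H-q_i)},$$
which is the inequality $q_i\ge H/2$.

Hits occur only on $\mathcal V$. Summing over $i$ and using (B.5), we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_iq_i\Big]\ge\frac{c_0^2}{96C_1}\,n\min\{n,\underline m\}.$$
By Lemma B.1, some admissible dataset and some fixed deletion order force at least this many expected calls. ∎
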